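# Linked but Drifting – Exact Safety Margins for Chains of Imprecise Object Detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schuster, Seferis, Burton and Cheng showed that an axis-aligned prediction covers an axis-aligned ground truth after enlargement by $(2-\alpha)/\alpha$, provided that their Intersection-over-Union (IoU) is at least $\alpha$. We determine how far this compensation can be pushed when prediction and object are connected only by a chain of $T$ such guarantees. For convex shapes, we derive the minimum enlargement factor in closed form, for every dimension $d$, every $T$ and all thresholds. With a common threshold $\alpha$, it eventually grows by the ratio

$$\lambda_d(\alpha)=\frac{(1+\alpha)^{1/d}-\alpha^{1/d}}{(1+\alpha)^{1/d}-1}$$

per link. This ratio is bounded in $d$, although the sharp factor for one link grows linearly in $d$. No post-processor achieves a smaller ratio, even if the prediction is a box. For boxes that may rotate freely, we prove that the optimal ratio is exactly $1/\alpha$ in every dimension. In the plane, parallelograms already force the larger ratio $\lambda_2(\alpha)$. Finally, for shapes of bounded size, we find the exact rate at which the buffer of a motion planner must grow.

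## 1 Introduction

A safety argument for automated driving has to turn statements about perception accuracy into statements about free space. Schuster et al. [14] did so for the IoU metric. If an axis-aligned prediction has IoU at least $\alpha$ with an axis-aligned label, then enlarging the prediction by $(2-\alpha)/\alpha$ covers the label, and no smaller factor does.

In this paper, we consider *chains* of IoU guarantees. A compressed network may be validated against a reference network, the reference network against labels, and the labels against the outlines of physical objects. Similarly, if a detector misses an object for several frames, one may know only the last prediction and a bound on the overlap between consecutive frames. Disappearing objects and 3D detection are among the extensions proposed in [14]. One can apply a single-link bound repeatedly, but the worst cases of the links are incompatible, and this overestimates the margin exponentially. Our main contribution is the *exact enlargement factor for a chain of convex shapes* (Theorem 1).

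We then ask how much is gained by restricting the shapes or by redesigning the post-processor. Freely rotating boxes drift at the same exponential rate as axis-aligned ones (Theorem 2). Both this rate and the rate for convex shapes are lower bounds for every post-processor, whatever region it outputs (Theorem 3). For example, let $d=2$ and $\alpha=0.5$. Repeating the single-link bounds costs a factor of $3$ per link for axis-aligned boxes and $5.83$ for convex shapes. The true rates are $2$ for boxes, rotated or not, and $2.303\ldots$ for convex shapes.

Finally, we add the assumption of a maximum object size, which [14] uses for motion planning. The margin then grows linearly in $T$, and we determine its slope.

Section 2 discusses earlier work, and Section 3 defines chains. Section 4 proves the three theorems, and Section 5 treats motion planners. We compare the bounds numerically in Section 6 and conclude in Section 7.

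## 2 Related Work

Safety post-processing with a measured enlargement factor was introduced by Cheng et al. [8]. Its worst-case counterpart [14] is our starting point. For 3D detection, Cheng [7] derives enlargements from bounds on the box parameters, and Liao et al. [12] study safety-oriented overlap measures. Conformal prediction gives statistical margins; see, e.g., [13]. These approaches compare a prediction directly with its ground truth. In tracking, overlap between consecutive frames is a standard assumption [5]. Some trackers expand boxes across missed detections [1], with a factor chosen from estimated uncertainty.

The closest mathematical result concerns one link. If a convex body $K\subset\mathbb R^d$ contains a fraction $\alpha$ of the volume of a convex body $K'$, then

$$K'\subseteq K+\frac{k-1}{2}(K-K)\qquad\text{for}\qquad k=\frac{1+(1-\alpha)^{1/d}}{1-(1-\alpha)^{1/d}}. \tag{1}$$

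This is the degree-one case of the Brudnyi–Ganzburg inequality [6]; see also [9, Corollary 2 of the arXiv version]. It is sharp, and it is the case $T=1$ of Theorem 1. Our Lemma 2 is an off-center variant, for slabs, of the dilation inequalities of Guédon [11], Bobkov and Nazarov [4], and Fradelizi [9]. Its proof is a comparison with cones in the tradition of Grünbaum [10]. For rotated boxes we use a theorem of Barthe and Koldobsky [2], stated in Section 4.2. To our knowledge, the sharp factors and rates for chains are new.

## 3 Safe Post-Processing along a Chain of IoU Guarantees

A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. We write $|K|$ for volume and $\mu_K(S)=|K\cap S|/|K|$ for the fraction of $K$ lying in $S$. A *slab* with unit normal $u$ is a set $\{x:s_-\le\langle x,u\rangle\le s_+\}$. Its width is $s_+-s_-$.

**Definition 1.** Let $\mathsf{IoU}(K,K')=|K\cap K'|/|K\cup K'|$. A *chain* with thresholds $\alpha_1,\dots,\alpha_T\in(0,1)$ is a sequence of convex bodies $K_0,\dots,K_T$ with $\mathsf{IoU}(K_{i-1},K_i)\ge\alpha_i$ for all $i$. If all thresholds equal $\alpha$, we call it an *$\alpha$-chain*.

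A post-processor sees only the prediction $K_0$ and the thresholds. It is *safe* if its output contains the object $K_T$ for every admissible chain.

Throughout, $\beta=\alpha/(1+\alpha)$ and $\beta_i=\alpha_i/(1+\alpha_i)$. Thus $\beta<1/2$, $\alpha(1-\beta)=\beta$, and

$$\mathsf{IoU}(K,K')\ge\alpha\iff |K\cap K'|\ge\beta\,(|K|+|K'|). \tag{2}$$

**Definition 2.** For $k\ge1$, the *$k$-expansion* of $K$ is $E_k(K)=K+\frac{k-1}{2}(K-K)$.

This classical operation (see [9]) moves the supporting hyperplane with normal $u$ outwards by $(k-1)/2$ times the width of $K$ in direction $u$. For a box, it is the scaling about the center used in [14]. It preserves inclusion and satisfies $E_k\circ E_{k'}=E_{kk'}$. Hence multiplying single-link factors is safe, and this is our baseline.

## 4 Mathematically Associating IoU Chains and Safety

### 4.1 The Exact Enlargement Factor

**Question 1.** Given $d$ and $\alpha_1,\dots,\alpha_T$, what is the least $k$ such that $K_T\subseteq E_k(K_0)$ for every chain?

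Define

$$\theta(p)=1-(1-p)^{1/d},\qquad \lambda_d(\alpha)=\frac{\theta(1-\beta)}{\theta(\beta)}.$$

This agrees with the formula in the abstract. We begin with a link that can be repeated indefinitely.

**Example 1.** For $L,b>0$, consider the pyramid

$$C(L,b)=\{(x,y)\in\mathbb R\times\mathbb R^{d-1}:\ 0\le x\le L,\ \|y\|_\infty\le b(1-x/L)\}.$$

What is the IoU of $C=C(L,b)$ and the longer, thinner pyramid $C'=C(\lambda_d(\alpha)L,\ \alpha^{1/d}b)$?

*(Solution to Example 1)* The part of $C$ with $x\le L\theta(p)$ has volume $p|C|$. Put

$$x_*=L\,\theta(1-\beta)=\lambda_d(\alpha)L\,\theta(\beta).$$

At $x_*$, the half-widths of the two cross-sections are $b\beta^{1/d}$ and $\alpha^{1/d}b(1-\beta)^{1/d}$, which are equal. Both half-widths are affine in $x$, and that of $C'$ is smaller at $x=0$. So $C\cap C'$ coincides with $C'$ for $x\le x_*$ and with $C$ for $x\ge x_*$. Its volume is $\beta|C'|+\beta|C|$, and the IoU is exactly $\alpha$. ∎

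Two lemmas give the matching upper bound. The first carries information across a link.

**Lemma 1.** Let $\mathsf{IoU}(K,K')\ge\alpha$, and let $S$ be measurable with $\mu_K(S)\ge p\ge1-\beta$. Then $\mu_{K'}(S)\ge\alpha p$. In particular, $\mu_{K'}(S)\ge\beta$.

*Proof.* Since $K\cap K'\subseteq(K\setminus S)\cup(K'\cap S)$, (2) gives

$$\beta(|K|+|K'|)\le(1-p)|K|+\mu_{K'}(S)|K'|.$$

Also $|K|\ge|K\cap K'|\ge\alpha|K'|$. As $p-1+\beta\ge0$, we obtain

$$\mu_{K'}(S)\ge\beta+(p-1+\beta)\frac{|K|}{|K'|}\ge\beta+\alpha(p-1+\beta)=\alpha p.\qquad∎$$

The second lemma restores the lost volume fraction by widening a slab. The slab is widened about a point that depends on the body; using its midplane would lose a constant factor at every link. The proof is in Appendix A.1.

**Lemma 2.** Let $K$ be a convex body and $0<p\le q\le1$. Every slab $S$ of width $w$ with $\mu_K(S)\ge p$ is contained in a parallel slab $S'$ of width at most $w\,\theta(q)/\theta(p)$ with $\mu_K(S')\ge q$.

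We can now answer Question 1. The worst chain first completes a truncated pyramid and then repeats Example 1.

**Theorem 1.** Let $d,T\ge1$ and $A_i=\alpha_1\cdots\alpha_i$, with $A_0=1$. Let $m$ be the least $i\in\{1,\dots,T-1\}$ with $A_i\le1-\beta_{i+1}$, and let $m=T$ if there is none. The least $k$ such that $K_T\subseteq E_k(K_0)$ for every chain in $\mathbb R^d$ with these thresholds is

$$k=2R-1,\qquad\text{where}\quad R=\frac{1}{1-(1-A_m)^{1/d}}\prod_{i=m+1}^{T}\lambda_d(\alpha_i). \tag{3}$$

*Proof.* We first show that this factor is safe. Fix a unit vector $u$. Let $S$ be the thinnest slab with normal $u$ that contains $K_0$, and let $w$ be its width. For $0\le i<m$ we have $A_i\ge1-\beta_{i+1}$. Starting from $\mu_{K_0}(S)=1$, we can therefore apply Lemma 1 to the first $m$ links, which gives $\mu_{K_m}(S)\ge A_m$.

Set $p_m=A_m$ and $R_m=1/\theta(A_m)$. For $i>m$, set $p_i=\beta_i$ and $R_i=\lambda_d(\alpha_i)R_{i-1}$. We claim that for $m\le i\le T$ there is a slab $S_i\supseteq S$ with

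$$\mu_{K_i}(S_i)\ge p_i,\qquad \operatorname{width}(S_i)\le wR_i\,\theta(p_i). \tag{4}$$

For $i=m$, take $S_m=S$. Suppose that (4) holds for some $i<T$. We have $p_i\le1-\beta_{i+1}$: for $i=m$ this is the definition of $m$, and for $i>m$ it follows from $\beta_i,\beta_{i+1}<1/2$. By Lemma 2, there is a slab $S_{i+1}\supseteq S_i$ with $\mu_{K_i}(S_{i+1})\ge1-\beta_{i+1}$ and width at most

$$wR_i\,\theta(1-\beta_{i+1})=wR_{i+1}\,\theta(\beta_{i+1}).$$

Lemma 1 gives $\mu_{K_{i+1}}(S_{i+1})\ge\beta_{i+1}$. This proves (4) for $i+1$.

Now apply Lemma 2 to $K_T$ and $S_T$ with $q=1$. We obtain a slab of width at most $wR$ that contains $S$ and almost all of $K_T$. It is closed, so it contains $K_T$. Therefore

$$\max_{x\in K_T}\langle x,u\rangle\le\max_{x\in K_0}\langle x,u\rangle+(R-1)w.$$

The right side is the support function of $E_{2R-1}(K_0)$ at $u$. Since $u$ was arbitrary, $K_T\subseteq E_{2R-1}(K_0)$.

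For tightness, let $L=1/\theta(A_m)$ and define

$$K_i=C(L,1)\cap\{x\le L\,\theta(A_m/A_i)\},\qquad 0\le i\le m.$$

These bodies are nested and have volumes $(A_m/A_i)|C(L,1)|$. Hence $\mathsf{IoU}(K_{i-1},K_i)=\alpha_i$. The body $K_m$ is the full pyramid. For $i>m$, obtain $K_i$ from $K_{i-1}$ by Example 1 with threshold $\alpha_i$. The apex of $K_T$ then lies at $x=R$. The prediction $K_0$ spans $0\le x\le1$, so $E_k(K_0)$ ends at $x=(k+1)/2$. Coverage thus requires $k\ge2R-1$. ∎

For a common threshold $\alpha$, the index $m$ does not depend on $T$ once $T$ is large. Each further link then multiplies $k+1$ by exactly $\lambda_d(\alpha)$. For $d\ge2$,

$$\frac1\alpha<\lambda_d(\alpha)<\frac{\ln(1+1/\alpha)}{\ln(1+\alpha)}. \tag{5}$$

The left inequality holds because $\theta$ is strictly convex and $\theta(0)=0$. The right one follows in the same way from the strict concavity of $t\mapsto1-e^{-t/d}$, evaluated at $t=-\ln\beta$ and $t=-\ln(1-\beta)$. For fixed $\alpha$ and $T$, the exact factor is therefore of order $d$, whereas repeating (1) gives order $d^T$.

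**Corollary 1.** For chains of axis-aligned boxes in any dimension, the least safe factor is $2/A_T-1$.

*Proof.* Write two consecutive boxes as $I\times B$ and $I'\times B'$, where $I,I'$ are their intervals on one axis. By (2),

$$|I\cap I'|\,|B\cap B'|\ge\beta_i(|I||B|+|I'||B'|)\ge\beta_i(|I|+|I'|)\,|B\cap B'|.$$

So the intervals on each axis form a chain with the same thresholds. Theorem 1 with $d=1$ gives $R=1/A_T$. The boxes $[0,1/A_i]\times[0,1]^{d-1}$ attain the bound. ∎

The case $T=1$, $d=2$ is the theorem of [14].

### 4.2 Boxes with Arbitrary Orientation

An *oriented box* is a rotated axis-aligned box. Rotation can help an adversary in a single link. A centered $L\times L^{-1/2}$ rectangle along the diagonal of the unit square has IoU $(\sqrt2+o(1))/L$ with the square as $L\to\infty$. So for small $\alpha$, the longest edge can grow by nearly $\sqrt2/\alpha$. We show that such gains cannot accumulate.

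Barthe and Koldobsky [2] proved that for every $d$, every unit vector $v\in\mathbb R^d$ and $0\le t\le3/4$,

$$\bigl|\{z\in[-\tfrac12,\tfrac12]^d:|\langle z,v\rangle|\le t/2\}\bigr|\ge t.$$

An oriented box $K$ with center $o$ and longest edge $\ell$ equals $o+M[-\frac12,\frac12]^d$ for a matrix $M$ of operator norm $\ell$. For a unit vector $u$ we have $\|M^{\top}u\|\le\ell$, and hence

$$\mu_K\{x:|\langle x-o,u\rangle|\le t\ell/2\}\ge t\qquad(0\le t\le3/4). \tag{6}$$

**Theorem 2.** Let $d\ge2$ and $\alpha\in(0,1)$. Let $K_0,\dots,K_T$ be an $\alpha$-chain of oriented boxes with centers $o_i$ and longest edges $\ell_i$. Then every point of $K_T$ is within distance $6\sqrt d\,\ell_0\,\alpha^{-T}$ of $o_0$. If $\alpha\ge1/3$, then moreover

$$\ell_T\le\ell_0\,\alpha^{-T},\qquad \|o_T-o_0\|\le\frac{\ell_0}{2}(\alpha^{-T}-1), \tag{7}$$

and both inequalities are sharp for every $K_0$.

*Proof.* For large thresholds we bound each link sharply. For small thresholds we show that the second-longest edge, which is the source of any gain, grows too slowly to matter.

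*Case $\alpha\ge1/3$.* Here $1-\beta\le3/4$. Let $u$ be the direction of a longest edge of $K_i$. By (6), some slab $S$ with normal $u$ and width $(1-\beta)\ell_{i-1}$ satisfies $\mu_{K_{i-1}}(S)\ge1-\beta$. The $u$-coordinate of a uniform point of $K_i$ is uniform on an interval of length $\ell_i$. Lemma 1 thus gives

$$\beta\le\mu_{K_i}(S)\le(1-\beta)\,\ell_{i-1}/\ell_i,$$

that is, $\ell_i\le\ell_{i-1}/\alpha$.

Next, for any unit vector $u$, consider the half-spaces

$$H=\{x:\langle x-o_{i-1},u\rangle\le(\tfrac12-\beta)\ell_{i-1}\},\qquad H'=\{x:\langle x-o_i,u\rangle\le-(\tfrac12-\beta)\ell_i\}.$$

Central symmetry and (6) with $t=1-2\beta$ give $\mu_{K_{i-1}}(H)\ge1-\beta$ and $\mu_{K_i}(H')\le\beta$. By Lemma 1, $\mu_{K_i}(H)\ge\beta$. The function $s\mapsto\mu_{K_i}\{\langle x,u\rangle\le s\}$ is strictly increasing where its values lie in $(0,1)$. Hence $H'\subseteq H$. As $u$ was arbitrary,

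$$\|o_i-o_{i-1}\|\le(\tfrac12-\beta)(\ell_{i-1}+\ell_i)\le\frac{1-\alpha}{2\alpha}\,\ell_{i-1}\le\frac{\ell_0}{2}\bigl(\alpha^{-i}-\alpha^{-(i-1)}\bigr).$$

Summing proves (7). Adding the half-diagonal of $K_T$, which is at most $\sqrt d\,\ell_T/2$, proves the distance bound. Equality holds in (7) if each link stretches a longest edge by $1/\alpha$ while keeping the same end facet fixed.

*Case $\alpha<1/3$.* Let $s_i$ be the second-longest edge of $K_i$, and let $D_i$ be its diameter. The box $K_{i-1}$ contains at least a fraction $\alpha$ of $K_i$. It also lies in a slab of width $D_{i-1}$ normal to a longest edge of $K_i$. Therefore

$$\ell_i\le D_{i-1}/\alpha. \tag{8}$$

Let $\operatorname{pr}$ be the orthogonal projection onto the plane spanned by the two longest edge directions of $K_i$. Let $X$ be uniform in $K_{i-1}$, and let $\Sigma$ be the covariance matrix of $Y=\operatorname{pr}(X-o_{i-1})$. The eigenvalues of the covariance matrix of $X$ are the squared edge lengths divided by $12$. By Cauchy interlacing, $\sqrt{\det\Sigma}\le\ell_{i-1}s_{i-1}/12$.

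Since $\mathbb E[Y^\top\Sigma^{-1}Y]=2$, Markov's inequality shows that $Y$ lies in the ellipse $\{y:y^\top\Sigma^{-1}y\le2/\beta\}$ with probability at least $1-\beta$. The area of this ellipse is

$$\frac{2\pi}{\beta}\sqrt{\det\Sigma}\le\frac{\pi\,\ell_{i-1}s_{i-1}}{6\beta}.$$

By Lemma 1, the corresponding cylinder contains at least a fraction $\beta$ of $K_i$. A uniform point of $K_i$ projects to a uniform point of a rectangle of area $\ell_is_i$. So $\beta\,\ell_is_i$ is at most the area of the ellipse, and

$$\ell_is_i\le\frac{\pi(1+\alpha)^2}{6\alpha^2}\,\ell_{i-1}s_{i-1}\le\frac{\rho}{\alpha^2}\,\ell_{i-1}s_{i-1},\qquad \rho=\frac{8\pi}{27}<\frac{15}{16}.$$

It follows that $\alpha^{2i}s_i^2\le\alpha^{2i}\ell_is_i\le\rho^i\ell_0^2$. Combining this with (8) and $D_i^2\le\ell_i^2+(d-1)s_i^2$ gives

$$\alpha^{2i}D_i^2\le\alpha^{2(i-1)}D_{i-1}^2+(d-1)\rho^i\ell_0^2.$$

As $D_0^2\le d\ell_0^2$, we get $\alpha^{2i}D_i^2\le d\ell_0^2/(1-\rho)\le16d\ell_0^2$. Consecutive boxes intersect. So the distance from $o_0$ to any point of $K_T$ is at most

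$$\sum_{i=0}^TD_i\le\frac{4\sqrt d\,\ell_0\,\alpha^{-T}}{1-\alpha}\le6\sqrt d\,\ell_0\,\alpha^{-T}.\qquad∎$$

### 4.3 A Lower Bound for Every Post-Processor

The extremal prediction in Theorem 1 is a truncated pyramid, and the theorem concerns only $k$-expansions. We now show that neither feature affects the rate.

Fix a box $P$ and a class of shapes containing it. Let $\mathsf{Reach}_T(P)$ be the union of all $K_T$ over $\alpha$-chains in this class with $K_0=P$. A post-processor is safe on input $P$ exactly when its output contains $\mathsf{Reach}_T(P)$.

**Theorem 3.** Let $d\ge2$ and $\alpha\in(0,1)$. Let $P$ be a box centered at the origin, and let $\mathbb B$ be the unit ball. There are constants $c_1,c_2>0$, depending only on $d$, $P$ and $\alpha$, such that

$$c_1r^T\,\mathbb B\subseteq\mathsf{Reach}_T(P)\subseteq c_2r^T\,\mathbb B\qquad\text{for all }T\ge1,$$

where

1. $r=1/\alpha$ for the class of oriented boxes;
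2. $r=\lambda_d(\alpha)$ for the class of convex bodies, and for the class of centrally symmetric convex bodies;
3. $r=\lambda_2(\alpha)$ for the class of parallelograms, when $d=2$.

*Proof.* The outer inclusions follow from Theorems 1 and 2. In Theorem 1 we have $A_m\ge\alpha(1-\beta)=\beta$, so $R\le\lambda_d(\alpha)^T/\theta(\beta)$.

For the inner inclusions, we first give an $\alpha$-chain $Q_0,Q_1,\dots$ in the class such that $Q_n$ contains the segment from $0$ to $c\,r^ne$. Here $e$ is a fixed unit vector and $c>0$. In case 1, let $Q_n$ be $P$ stretched about the origin by $\alpha^{-n}$ along one edge. In cases 2 and 3, let $Q_n$ be the union of $C(\lambda_d(\alpha)^n,\alpha^{n/d})$ and its mirror image in $\{x=0\}$. These double pyramids are convex and centrally symmetric, and they form an $\alpha$-chain by Example 1. For $d=2$ they are rhombi, and $Q_0$ is a square.

Next, join $P$ to $Q_0$ by a continuous path in the class. Use $(1-t)P+tQ_0$ in case 2 and a path of rectangles in case 3. The IoU is continuous on pairs of convex bodies, so a fine subdivision of the path is a finite $\alpha$-chain.

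By the same continuity, there is a $\delta>0$ such that $\mathsf{IoU}(Q_0,UQ_0)\ge\alpha$ for every rotation $U$ in a plane by an angle of at most $\delta$. Hence $\lceil\pi/\delta\rceil$ further links turn $e$ into any prescribed direction. The total number $T_0$ of links used so far does not depend on that direction.

Continuing with the rotated chain $(Q_n)$ shows that $c\,r^{T-T_0}\mathbb B\subseteq\mathsf{Reach}_T(P)$ for $T\ge T_0$. For smaller $T$, use $P\subseteq\mathsf{Reach}_T(P)$ and decrease $c_1$. ∎

Thus every safe post-processor must reserve a volume of order $r^{dT}$, and plain enlargement achieves this order. By (5), allowing rectangles to shear strictly increases the rate, whereas allowing them to rotate does not.

## 5 Connecting Motion Planners with IoU Chains

The chains above use ever longer shapes. Following [14], suppose now that a maximum size is known, so that every $K_i$ has diameter at most $W_{max}$. A motion planner can then use an additive buffer. Let $X_T$ be the least number such that $K_T\subseteq K_0+X_T\mathbb B$ for all such $\alpha$-chains of convex bodies.

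For a convex body $K$, a unit vector $u$ and $p\in(0,1)$, define the quantile $x_K(p)$ by $\mu_K\{\langle x,u\rangle\le x_K(p)\}=p$. The next lemma is proved in Appendix A.2.

**Lemma 3.** If $K$ has width $w$ in direction $u$, then $x_K(1-\beta)-x_K(\beta)\le(1-2\beta)w$.

**Proposition 1.** Let $\gamma=(1-\alpha)/(1+\alpha)$. In every dimension,

$$T\gamma\,W_{max}\le X_T\le\bigl((T-1)\gamma+1\bigr)W_{max}.$$

*Proof.* Fix $u$, and note that $\gamma=1-2\beta$. Lemma 1, applied to a half-space, gives $x_{K_i}(\beta)\le x_{K_{i-1}}(1-\beta)$. Applying Lemma 3 to $K_1,\dots,K_{T-1}$, we get

$$x_{K_T}(\beta)\le x_{K_0}(1-\beta)+(T-1)\gamma W_{max}\le\max_{x\in K_0}\langle x,u\rangle+(T-1)\gamma W_{max}.$$

The body $K_T$ extends at most $W_{max}$ beyond $x_{K_T}(\beta)$. This proves the upper bound.

For the lower bound, take a box of length $\ell<W_{max}$ that is thin enough to meet the diameter bound. Translate it lengthwise by $\gamma\ell$ at each link. The IoU is $(1-\gamma)/(1+\gamma)=\alpha$, and the total displacement is $T\gamma\ell$. Now let $\ell\to W_{max}$. ∎

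With the value $W_{max}=7.43$ m used for cars in [14], the slope is $2.48$ m per link at $\alpha=0.5$ and $0.39$ m per link at $\alpha=0.9$. The planner may also intersect the buffered prediction with the expansion from Theorem 1, since both contain the object.

## 6 Evaluation

We compare the formulas for $d=2$ and $\alpha=0.5$. Here $m=1$ and

$$\lambda=\lambda_2(0.5)=(\sqrt3-1)(\sqrt3+\sqrt2)\approx2.303,\qquad R=(2+\sqrt2)\,\lambda^{T-1}.$$

An explicit chain shows that little changes if the prediction must be a rectangle. Let $K_0=[0,1]\times[-\frac12,\frac12]$ and $L=2+2/\sqrt3$. Let $K_1$ be the triangle $C(L,b)$ whose vertical chord at $x=1/3$ has length $1$. Then

$$|K_0\cap K_1|=\frac13+\frac23\cdot\frac{L-2/3}{L-1/3},\qquad |K_1|=\frac{L^2}{2(L-1/3)}.$$

Since $L^2=4L-8/3$, (2) holds with equality for $\beta=1/3$. Continuing with Example 1 forces $k\ge2L\lambda^{T-1}-1$.

**Table 1.** Enlargement factors for $d=2$ and $\alpha=0.5$, rounded.

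| $T$ | 1 | 2 | 3 | 5 | 10 |
|---|---:|---:|---:|---:|---:|
| Axis-aligned boxes, repeating [14] | 3 | 9 | 27 | 243 | 59,049 |
| Axis-aligned boxes, exact | 3 | 7 | 15 | 63 | 2,047 |
| Convex shapes, repeating (1) | 5.8 | 34.0 | 198.0 | 6,726 | $4.5\cdot10^7$ |
| Convex shapes, exact | 5.8 | 14.7 | 35.2 | 191.2 | 12,454 |
| Convex shapes with rectangular $K_0$, lower bound | 5.3 | 13.5 | 32.5 | 176.6 | 11,507 |

We observe the following.

1. At five links, the exact factor for arbitrary convex shapes is already smaller than the repeated bound for axis-aligned boxes.
2. Knowing that the prediction is a rectangle reduces $k+1$ by less than 8%, for every $T$.
3. The rate depends only mildly on the dimension. It is $2.303$ in the plane, $2.426$ in space, and below $2.710$ for all $d$.

## 7 Concluding Remarks

We determined the exact enlargement that compensates a chain of IoU guarantees between convex shapes. We also found the optimal growth rates of the safety margin: $1/\alpha$ for oriented boxes and $\lambda_d(\alpha)$ for convex bodies. These rates improve exponentially on repeated single-link bounds, and no post-processor improves them further. Under a size bound, the margin grows by $W_{max}(1-\alpha)/(1+\alpha)$ per link, up to a bounded additive term.

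Three questions remain open: (a) the best constants in Theorem 3 for a given box prediction, (b) the rate for parallelepipeds when $d\ge3$, and (c) the optimal margin when guarantees also relate non-consecutive shapes, as they may with redundant perception pipelines.

## A Appendix

### A.1 Proof of Lemma 2

Write $S=\{s_-\le\langle x,u\rangle\le s_+\}$. If $\mu_K(S)\ge q$, take $S'=S$. Otherwise, replacing $p$ by $\mu_K(S)$ only strengthens the claim. So assume $\mu_K(S)=p<q$.

Let $F(s)=\mu_K\{\langle x,u\rangle\le s\}$ and $G=1-F$. Both functions are continuous. By the Brunn–Minkowski inequality, $F^{1/d}$ is concave on $\{F>0\}$, and $G^{1/d}$ is concave on $\{G>0\}$. Since $F(s_-)+G(s_+)=1-p$, we have $F(s_-)\le1-p$, and thus

$$F(s_-)\le\frac{F(s_-)}{1-p}\le F(s_-)+p=F(s_+).$$

Hence there is a $z\in[s_-,s_+]$ with $F(s_-)=(1-p)F(z)$. Subtracting this from $1-p$ gives $G(s_+)=(1-p)G(z)$.

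Let $t=\theta(q)/\theta(p)>1$ and $s'_\pm=z+t(s_\pm-z)$. The slab $S'$ with these endpoints contains $S$ and has width $tw$. We claim that $F(s'_-)\le(1-q)F(z)$. This is clear if $F(s'_-)=0$. Otherwise, concavity at $s_-=(1-1/t)z+s'_-/t$ gives

$$\begin{aligned}F(s'_-)^{1/d}&\le tF(s_-)^{1/d}-(t-1)F(z)^{1/d}\\&=\bigl(1-t\,\theta(p)\bigr)F(z)^{1/d}\\&=(1-q)^{1/d}F(z)^{1/d}.\end{aligned}$$

In the same way, $G(s'_+)\le(1-q)G(z)$. Adding the two bounds yields $1-\mu_K(S')\le1-q$. ∎

### A.2 Proof of Lemma 3

Let $f$ be the density of $\langle X,u\rangle$ for $X$ uniform in $K$. By the Brunn–Minkowski inequality, $f$ is log-concave. It is positive and continuous in the interior of its support, so $x_K'(p)=1/f(x_K(p))$.

The continuous function $p\mapsto f(x_K(p))$ has right derivative $(\ln f)'_+(x_K(p))$, which is nonincreasing. It is therefore concave, a standard fact (see [3]), and its reciprocal $x_K'$ is convex.

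Consequently, $t\mapsto x_K'(\frac12+t)+x_K'(\frac12-t)$ is even and convex, and so it is nondecreasing on $[0,\frac12)$. The mean of $x_K'$ over $[\beta,1-\beta]$ is thus at most its mean over $(0,1)$, which equals $w$. Multiplying by $1-2\beta$ proves the lemma. ∎
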